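# LOSING THE CLOCK: LOWER BOUNDS FOR POPULATION-OPTIMAL FLOW MATCHING IN BIAS-FREE RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent convergence analysis of flow matching uses deep ReLU networks that receive the concatenated input $(x,t)$ and have no biases. We study what this architecture generates when it is fitted perfectly: the velocity minimizes the population loss, with uniform time weights on $[0,T]$, over the closure of all such networks. Positive homogeneity forces this velocity to guess the noise level despite its time input, and the sampler fails.

For every target on $[0,1]^d$ and every $T\in[1/2,1)$, the Wasserstein-2 error is at least $e^{-C(1+k)}$, where $k\le d$ is an effective dimension of the support. If the target also lies in a subspace of dimension $o(\sqrt d)$, the error is at least $1/(2e)-o(1)$, and this constant is sharp.

For the target $\mathcal N(0,s^2I_d)$, with $d\to\infty$ and $(1-T)\sqrt d\to0$, there is a phase transition at $s=1$. For fixed $s<1$, the samples collapse onto a sphere. For fixed $s>1$, the error grows like $d^{(s^2-1)/(2s^2+2)}$, with an explicit non-Gaussian limit law, while the root-mean-square velocity error is $O(d^{1/8})$. At $s=\log d$, the velocity error per coordinate still vanishes, yet the sampler is worse by an unbounded factor than always returning zero.

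## 1 INTRODUCTION

Flow matching fits a velocity field by least squares and draws samples by integrating it (Lipman et al., 2023; Liu et al., 2023). Anonymous (2026) proposes an analysis of the whole procedure, including gradient descent on a deep ReLU network, and states a Wasserstein rate $\tilde O(n^{-1/(3(d+5))})$ from $n$ samples. The bound sums errors from optimization, estimation, approximation, discretization and early stopping. To see how far it could be improved, we remove every error that more data or more computation could remove.

*What does this architecture generate once it has been fitted as well as possible?*

The answer turns on a detail of the model. The network in Equation (5) of Anonymous (2026) takes $(x,t)\in\mathbb R^{d+1}$ as input, with no bias vectors and no constant coordinate. At every width and depth it therefore has the form $v(x,t)=t\,g(x/t)$. Along the interpolant $X_t=(1-t)X_0+tX_1$,
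$$X_t/t=X_1+\sigma X_0,\qquad \sigma=(1-t)/t .$$
So $g$ sees a noisy data point but not its noise level.

One might expect this to be harmless in high dimension, where the noise level can be estimated accurately from the input. That is the usual explanation for the success of blind denoisers (see Appendix A for related work). For Gaussian targets we show that the regression does benefit in this way. The sampler, however, multiplies a velocity chosen for the *estimated* time by the *actual* time, and this feedback drives the two apart.

### 1.1 CONTRIBUTIONS

We compute the population-optimal field $\bar v$ of the architecture under uniform time weights, and prove that it generates the wrong law for every target on the cube (Theorem 5.2). For isotropic Gaussian targets in high dimension, we find a conserved quantity of the limiting feedback dynamics. It gives a phase transition, exact error asymptotics above the transition, and a regime of complete failure (Theorems 5.3 and 5.4).

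The closest earlier lower bounds for this architecture take $d=4n$ or $d=8n$, so they have fewer samples than dimensions (Anand et al., 2026, Theorem 5.3 and Proposition G.2). Ours hold with unlimited data, and the first holds in every dimension.

The Wasserstein bounds pass, in the limit, to near-minimizers with controlled Lipschitz constants and to kernel gradient descent with enough data and a fine time grid. They do not cover networks with biases, or an iterate that interpolates a finite training set.

## 2 PRELIMINARIES

**Notation.** We write $|\cdot|$ for the Euclidean norm, $a_\pm=\max\{\pm a,0\}$, and $\Rightarrow$ for convergence in law. The variable $\chi_d$ is the norm of a standard Gaussian vector in $\mathbb R^d$. Constants $c,C>0$ are absolute unless stated otherwise. Let $\mathbb S_+=\{(x,t):|x|^2+t^2=1,\ t\ge0\}$ and $\|v\|_\infty=\sup_{\mathbb S_+}|v|$.

**Flow matching.** Let $X_0\sim\mathcal N(0,I_d)$ and $X_1\sim\pi_1$ be independent, and put $U=X_1-X_0$. Throughout, $T\in[1/2,1)$ and $\sigma_T=(1-T)/T$. The population loss is
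$$\mathcal L(v)=\frac1T\int_0^T\mathbb E|v(X_t,t)-U|^2\,dt .$$
Its unrestricted minimizer is $v^*(x,t)=\mathbb E[U\mid X_t=x]$, and $\mathcal L(v)-\mathcal L(v^*)$ is the mean squared distance from $v$ to $v^*$. We always work under one of two assumptions.

**Assumption 2.1** (Bounded target). The support $S$ of $\pi_1$ lies in $[0,1]^d$.

**Assumption 2.2** (Gaussian target). $\pi_1=\mathcal N(0,s^2I_d)$ for some $s>0$.

The first is the support assumption of Anonymous (2026). The second is a special case of that paper's Lipschitz-score assumption. Under Assumption 2.1, define the effective dimension
$$k(S)=\mathbb E\sup_{a\in S}\langle\theta,a\rangle^2,\qquad \theta\sim\mathrm{Unif}(\mathbb S^{d-1}).$$
Since $|a|\le\sqrt d$ on $S$, this is at most the dimension of the linear span of $S$. It is at most $C\log(2M)$ if $S$ has $M$ points.

## 3 LEARNING THE VELOCITY FIELD

**Architecture.** For $L\ge1$ and $z=(x,t)$, consider
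$$v_\theta(z)=W_{L+1}\,\mathrm{ReLU}\big(W_L\cdots\mathrm{ReLU}(W_0z)\big).\tag{1}$$
We allow arbitrary widths and weights. Let $\mathcal H$ be the set of measurable fields on $\mathbb R^d\times[0,\infty)$ satisfying $v(rz)=rv(z)$ for all $r>0$. Every network (1) lies in $\mathcal H$, with or without spectral-norm constraints.

### 3.1 Function Approximation

Consider an auxiliary denoising problem. Draw $\sigma$ independently of $(X_0,X_1)$, with density proportional to $(1+\sigma)^{-4}$ on $[\sigma_T,\infty)$, and observe only $Y=X_1+\sigma X_0$. Write $\mathbb E_y$ for the posterior expectation given $Y=y$.

**Theorem 3.1** (The best field in the class). *Under either assumption, $\mathcal L$ has an almost everywhere unique minimizer over $\mathcal H$. For $t>0$ it is*
$$\bar v(x,t)=-x+t\,\mathbb E_{x/t}\big[(2+\sigma)X_1-X_0\big].\tag{2}$$
*It extends smoothly to $\mathbb S_+$ and is Lipschitz on $\mathbb R^d\times[0,\infty)$. For every $L\ge1$, it is a $\|\cdot\|_\infty$-limit of networks (1).*

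The approximation error of the architecture is thus $\mathcal E=\mathcal L(\bar v)-\mathcal L(v^*)$. For $0\le k<d$, put
$$a_{d,k}=\Big(\mathbb E\big(\chi_{d-k}-\sqrt{d+3}\big)_+^2\Big)^{1/2}.$$
If $d\to\infty$ and $k=o(\sqrt d)$, then $a_{d,k}\to1/2$.

**Theorem 3.2** (Approximation floor). *Under Assumption 2.1, $\mathcal E\ge e^{-Cd}$. If $S$ also lies in a linear subspace of dimension $k<d$, then $\mathcal E\ge T^2a_{d,k}^2/3$.*

Both theorems are proved in Appendix C.

**Remark 3.3.** Remark 3.2 of Anonymous (2026) transfers the approximation theorem of Zhou and Liu (2025) to the networks (1). By Theorem 3.2, this transfer fails for every target on the cube. At fixed $d$, the excess risk in Equation (15) of that paper cannot tend to zero under any training procedure.

### 3.2 Training

Draw independent pairs $(X_0^i,X_1^i)$, $i\le n$, and fix a grid $0=t_0<\dots<t_N=T$. Put $z_{ij}=(X^i_{t_j},t_j)$, $U_i=X_1^i-X_0^i$ and $w_j=(t_j-t_{j-1})/T$. The infinite-width lazy model (Jacot et al., 2018) for training $W_1,\dots,W_L$ is kernel gradient descent:
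$$f_0=0,\qquad f_{K+1}=f_K-\frac hn\sum_{i,j}w_j\,\mathsf K(\cdot,z_{ij})\big(f_K(z_{ij})-U_i\big).$$
Up to a positive factor, the kernel is
$$\mathsf K(z,z')=|z||z'|\sum_{l=1}^L\phi_1^{\circ l}(u)\prod_{j=l}^L\phi_0\big(\phi_1^{\circ j}(u)\big),\qquad u=\frac{\langle z,z'\rangle}{|z||z'|},$$
where $\phi_0(u)=1-\arccos(u)/\pi$ and $\phi_1(u)=u\phi_0(u)+\sqrt{1-u^2}/\pi$.

**Proposition 3.4.** *Fix $d,L,T$, a target satisfying either assumption, and a sufficiently small step size $h>0$. For every $\delta>0$ and every sufficiently large fixed $K$,*
$$\Pr\big(\|f_K-\bar v\|_\infty\le\delta\big)\to1\qquad\text{as }n\to\infty\text{ and }\max_jw_j\to0 .$$

The proof is in Appendix D.

## 4 GENERALIZATION

The field $\bar v$ is also the limit of any procedure that nearly attains the best risk in the class without becoming too irregular.

**Proposition 4.1.** *Fix $d,T$ and a target satisfying either assumption. There is a smooth positive function $A$ on $\mathbb S_+$ such that every $v\in\mathcal H$ satisfies*
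$$\mathcal L(v)-\mathcal L(v^*)=\underbrace{\frac1T\int_{\mathbb S_+}A\,|v-\bar v|^2}_{\text{training and estimation}}+\underbrace{\mathcal E}_{\text{approximation}}.\tag{3}$$
*If $v_m\in\mathcal H$ is $\gamma_m$-Lipschitz in $(x,t)$ and $(1+\gamma_m)^d\big(\mathcal L(v_m)-\mathcal L(\bar v)\big)\to0$, then $\|v_m-\bar v\|_\infty\to0$.*

Identity (3) is derived in Appendix C, and the convergence in Appendix D.

## 5 SAMPLING

Let $\dot Z_t=\bar v(Z_t,t)$ with $Z_0\sim\mathcal N(0,I_d)$, and let $\bar\pi_T$ be the law of $Z_T$. The next lemma, proved in Appendix D, shows that the learned samplers of Propositions 3.4 and 4.1 approach this law as their Euler grids are refined.

**Lemma 5.1.** *Let $v\in\mathcal H$ satisfy $\|v-\bar v\|_\infty\le\delta\le1$. Let $\hat\pi_T$ be the output law of Euler's method for $v$, with steps at most $\Delta$. Then $W_2(\hat\pi_T,\bar\pi_T)\le C_{d,T,\pi_1}(\delta+\Delta)$.*

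### 5.1 Error Lower Bounds

**Theorem 5.2** (Every bounded target is missed). *Suppose Assumption 2.1 holds, with any $d\ge1$ and $T\in[1/2,1)$.*

*(a) We have $\Pr(\operatorname{dist}(Z_T,S)\ge1)\ge e^{-C(1+k(S))}$. The same lower bound therefore holds for $W_2(\bar\pi_T,\pi_1)$ and for the total variation distance.*

*(b) If $S$ lies in a linear subspace of dimension $k<d$, then $W_2(\bar\pi_T,\pi_1)\ge a_{d,k}/e$. This tends to $1/(2e)$ when $d\to\infty$ and $k=o(\sqrt d)$.*

*(c) If $\pi_1=\delta_0$, $d\to\infty$ and $(1-T)\sqrt d\to0$, then $W_2(\bar\pi_T,\pi_1)\to1/(2e)$.*

The proof, in Appendix E, rests on a speed limit. The posterior mean of $X_0$ in (2) has norm at most $\sqrt{d+3}$, whatever the input. A source point of larger norm is read as an ordinary point at an earlier time, and it arrives late.

For Gaussian targets this timing error is amplified. In the next two theorems, the condition $(1-T)\sqrt d\to0$ makes early stopping negligible.

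**Theorem 5.3** (Phase transition). *Suppose Assumption 2.2 holds with $s$ fixed. Let $d\to\infty$ and $(1-T)\sqrt d\to0$. Then $\mathcal E=O_s(d^{1/4})$, and the following hold.*

*(a) If $s<1$, there are numbers $r_d$ with $|Z_T|-r_d\to0$ in probability. Moreover, $\liminf W_2(\bar\pi_T,\pi_1)\ge s/\sqrt2$.*

*(b) If $s\ge1$, let $\xi\sim\mathcal N(0,1)$ and put*
$$\alpha=\frac{s^2-1}{2(s^2+1)},\qquad c_s=\frac{(1+s^2)^{s^2}}{\sqrt2\,e^{1+s^2}} .$$
*Then*
$$\frac{|Z_T|-s\sqrt d}{d^{\alpha}}\ \Rightarrow\ \Xi_s=\frac{c_s^{1-2\alpha}}{2s}\Big(\xi_+^{1-2\alpha}-s^{-4\alpha}\xi_-^{1-2\alpha}\Big).$$
*For $s>1$, we have $W_2(\bar\pi_T,\pi_1)=(1+o(1))\,(\mathbb E\,\Xi_s^2)^{1/2}\,d^{\alpha}$.*

*(c) For every $s\ne1$, the total variation distance between $\bar\pi_T$ and $\pi_1$ tends to one.*

The exponent $\alpha$ takes every value in $(0,1/2)$. If $s$ grows slowly with $d$, almost no sample has even the right order of magnitude, which is $s\sqrt d$.

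**Theorem 5.4** (Accurate regression, complete failure). *Suppose Assumption 2.2 holds with $s=\log d$. Let $d\to\infty$ and $(1-T)\sqrt d\to0$. Then $\mathcal E/d\le d^{-3/4+o(1)}$, but each of the events*
$$|Z_T|=(e^{-1}+o(1))\,s^2\sqrt d\qquad\text{and}\qquad|Z_T|\le C\sqrt{s\,d}$$
*has probability tending to $1/2$. In particular, $W_2(\bar\pi_T,\pi_1)\ge c\,(\log d)\,W_2(\delta_0,\pi_1)$ for large $d$.*

Appendix F proves both theorems.

**Remark 5.5** (The unstable clock). The amount of noise that $Z_t$ appears to contain is $\omega=(|Z_t|^2/d-s^2t^2)^{1/2}$, and the scheduled amount is $1-t$. Up to an error controlled in Appendix F, the lag $\Lambda=\omega-(1-t)$ obeys
$$\dot\Lambda=\Big(\frac{s^2t}{1-t+\Lambda}-1\Big)\Lambda .$$
It starts at order $d^{-1/2}$ and grows like $(1-t)^{-s^2}$ until it is comparable to the remaining time. This balance is the origin of $\alpha$.

**Remark 5.6** (Error propagation). For fixed $s$, the spatial Lipschitz constant of $v^*$ is bounded independently of $d$. A bound of the form $W_2\lesssim e^{\mathrm{Lip}(v^*)}\sqrt{\mathcal E}+(1-T)\sqrt d$, as in Equation (16) of Anonymous (2026), would give $O(d^{1/8})$. Theorem 5.3 rules this out for Gaussian targets with $s^2>5/3$.

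## 6 CONCLUSION AND FUTURE WORKS

**Conclusion.** A bias-free ReLU network with input $(x,t)$ must infer the noise level from $x/t$. Its population-optimal sampler has an error floor for every target on the cube. For Gaussian targets, the inferred time is unstable, and the error can diverge while the regression becomes exact per coordinate. Sharper optimization or generalization estimates cannot remove these errors.

**Limitations and Future Work.** Appending a constant input removes the homogeneity, and our bounds then cease to apply. We do not treat interpolating iterates, or a fixed coarse training grid. The divergent rates are proved for Gaussians, not for targets on the unit cube, and we do not claim that the dependence on $k(S)$ is optimal. Finding the analogue of $\alpha$ for general product targets remains open.

---

**Outline of the Appendix.**

- Appendix A discusses related work.
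- Appendix B collects standard probability facts.
- Appendix C computes $\bar v$ and bounds its approximation error.
- Appendix D connects $\bar v$ to trained samplers.
- Appendices E and F prove the sampling results for bounded and Gaussian targets.

## A RELATED WORK

**Training guarantees for flow matching.** Zhou and Liu (2025) analyze empirical risk minimization, and Anonymous (2026) adds gradient descent for the architecture (1). Anand et al. (2026) obtain the rate $n^{-1/d}$, for $d>4$, using networks *with* biases. For the bias-free network, they exhibit small training loss together with large sampling error when $d$ is a multiple of $n$. He et al. (2026) use a bias-free network whose input also contains the source point, so our results do not apply to their model.

**Bias-free networks and blind denoising.** The homogeneity of bias-free ReLU networks is well known. Mohan et al. (2020) use it to generalize across noise levels, and Basri et al. (2019) show that missing biases restrict what shallow networks learn. The idea that high-dimensional inputs reveal their noise level is developed by Sun et al. (2025), Kadkhodaie et al. (2026) and Sahraee-Ardakan et al. (2026). Those works omit noise conditioning deliberately. In (1) time is supplied, and it survives as a multiplier of the output. That multiplier produces the feedback in Remark 5.5.

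**Velocity error and sampling error.** Benton et al. (2024) control sampling error through the Lipschitz constant of the learned field. Zhou (2026) constructs fields with small velocity error whose Euler samplers have large Wasserstein error. Our field is the exact least-squares solution, and its ODE is integrated exactly.

## B MATHEMATICAL BACKGROUND

**(B1)** A nonincreasing and a nondecreasing function of one random variable have nonpositive covariance. Hence reweighting a law on $\mathbb R$ by a nonincreasing function makes it stochastically smaller. A nondecreasing weight makes it larger.

**(B2)** The variables $\sqrt2(\chi_d-\sqrt d)$ are uniformly sub-Gaussian and converge in law to $\mathcal N(0,1)$. Also, $\mathbb E\chi_{d+3}^{-2}=1/(d+1)$.

**(B3)** For all $b\ge0$, we have $\Pr(\chi_d\ge\sqrt d+b)\ge e^{-C(1+b^2)}$.

To see this, let $P=\mathcal N(0,I_d)$ and $P'=\mathcal N(0,(1+b/\sqrt d)^2I_d)$. Then $\mathrm{KL}(P'\|P)\le b^2$. The event $E=\{|x|\ge\sqrt d+b\}$ has $P'(E)=\Pr(\chi_d\ge\sqrt d)\ge c$. Data processing gives $P'(E)\log(1/P(E))\le b^2+\log2$.

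**(B4)** The variable $\zeta=-\log(\chi_d^2/d)$ has the log-concave density
$$\nu(\zeta)\propto e^{-\frac d2(\zeta+e^{-\zeta}-1)},\qquad\nu(\zeta)\le C\sqrt d\,e^{-cd\min\{\zeta^2,|\zeta|\}} .$$
Both $\mathbb E\zeta$ and $\mathbb E\zeta^2$ are $O(1/d)$.

## C APPROXIMATION ERROR

*Proof of Theorem 3.1 and identity (3).* Let $p(\cdot,t)$ be the density of $X_t$. In polar coordinates on $\mathbb R^{d+1}$, every $v\in\mathcal H$ satisfies
$$\mathcal L(v)-\mathcal L(v^*)=\frac1T\int_{\mathbb S_+}\int_0^{T/t}|rv(z)-v^*(rz)|^2\,p(rz)\,r^d\,dr\,dz,$$
where $z=(x,t)$. Completing the square gives (3), with $\bar v=B/A$ on $\mathbb S_+$ and
$$A(z)=\int_0^{T/t}r^{d+2}p(rz)\,dr,\qquad B(z)=\int_0^{T/t}r^{d+1}(pv^*)(rz)\,dr .$$

Under either assumption, $p$ and $pv^*$ are smooth on $\mathbb R^d\times[0,T]$, and all their derivatives have Gaussian decay in $x$. We may therefore differentiate $A$ and $B$ any number of times. The terms coming from the upper limit are powers of $1/t$ times derivatives evaluated at $(Tx/t,T)$. They vanish as $t\to0$, because then $|x|\to1$. Thus $A$ and $B$ are smooth on $\mathbb S_+$, and $A>0$. Hence $\bar v$ is smooth there, and its homogeneous extension is Lipschitz.

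To obtain (2), write $v(x,t)=tg(x/t)$, so that
$$\mathcal L(v)=\frac1T\int_0^Tt^2\,\mathbb E\,|g(X_t/t)-U/t|^2\,dt .$$
The substitution $t=1/(1+\sigma)$ turns $t^2dt$ into $(1+\sigma)^{-4}d\sigma$. The optimal $g$ is therefore
$$g(y)=\mathbb E_y[(1+\sigma)(X_1-X_0)].\tag{4}$$
Substituting $\sigma X_0=y-X_1$ gives (2).

Finally, let the first hidden layer compute $\mathrm{ReLU}(\pm z_i)$ for all $i$. The second can then compute any units $\mathrm{ReLU}(\langle a,z\rangle+b\|z\|_1)$. On $\{\|z\|_1=1\}$ these are ordinary neurons with biases, whose span is dense in the continuous functions (Leshno et al., 1993). Later layers can copy these nonnegative activations. Homogeneity transfers the approximation to $\mathbb S_+$. □

*Proof of Theorem 3.2.* We have $v^*(ty,t)=(D-ty)/(1-t)$, where $D=\mathbb E[X_1\mid X_t=ty]$ satisfies $|D|\le\sqrt d$. The functions $t$ and $t/(1-t)$ are linearly independent on $[1/4,1/2]$. So there is an absolute $c_1>0$ such that, for all $g,y\in\mathbb R^d$,
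$$\Big(\int_{1/4}^{1/2}|tg-v^*(ty,t)|^2dt\Big)^{1/2}\ge c_1|y|-\sqrt d .$$
The right side is at least one on the unit cube $[2/c_1,2/c_1+1]^d$. For $t\in[1/4,1/2]$, the noise level lies in $[1,3]$, so the density of $X_t/t$ on this cube is at least $e^{-Cd}$. Integrating over $y$ proves the first bound.

For the second, let $P$ project onto the orthogonal complement of the subspace. Then $Pv^*(X_t,t)=-PX_0=-PX_t-tPX_0$. By (2) and Lemma E.1 below,
$$|P(\bar v-v^*)(X_t,t)|\ge t\,\big(|PX_0|-\sqrt{d+3}\big)_+ .$$
Square and integrate. □

## D LEARNING THE VELOCITY FIELD

*Proof of Proposition 3.4.* The power series of $\phi_0$ and $\phi_1$ have nonnegative coefficients, with positive constant and linear terms. The summand $l=1$ thus shows that, on the sphere, $\mathsf K$ dominates $c_L(1+u)\phi_1(u)$ in the positive semidefinite order.

The reproducing kernel Hilbert space (RKHS) of $\phi_1$ contains every smooth even function on the sphere (Bach, 2017, Proposition 2). A smooth odd function can be written as $f=\sum_iz_i\,(z_if)$, with each $z_if$ even, so it lies in the RKHS of $u\phi_1(u)$. By Theorem 3.1, the coordinates of $\bar v$ therefore lie in the RKHS $\mathcal R$ of $\mathsf K$ on the half-space.

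Work one output coordinate at a time. With $z=(X_t,t)$ and $t$ uniform on $[0,T]$, put $\Sigma=\mathbb E[\mathsf K_z\otimes\mathsf K_z]$. The residual $U-\bar v(z)$ is orthogonal to every square-integrable homogeneous function, so $\mathbb E[\mathsf K_zU]=\Sigma\bar v$.

The empirical versions of $\Sigma$ and $\mathbb E[\mathsf K_zU]$ are averages of $n$ independent Hilbert-space variables with bounded second moments. Their means are Riemann sums of continuous functions of $t$. They therefore converge in probability. For fixed $K$, this gives
$$f_K\to\bar v-(I-h\Sigma)^K\bar v\quad\text{in }\mathcal R,\text{ in probability}.$$
The operator $\Sigma$ is injective, since elements of $\mathcal R$ are continuous and homogeneous. For $h\le1/\|\Sigma\|$, the spectral theorem gives $(I-h\Sigma)^K\bar v\to0$ in $\mathcal R$. The norm of $\mathcal R$ controls $\|\cdot\|_\infty$. □

*Proof of Proposition 4.1.* Constants may depend on $d,T,\pi_1$. Put $\delta_m=\|v_m-\bar v\|_\infty$. The error is at least $\delta_m/2$ on a neighborhood in $\mathbb S_+$ of radius $c\min\{1,\delta_m/(1+\gamma_m)\}$. By (3),
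$$\mathcal L(v_m)-\mathcal L(\bar v)\ge c\,\delta_m^2\min\{1,\delta_m/(1+\gamma_m)\}^d .$$
The hypothesis forces $\delta_m\to0$. □

*Proof of Lemma 5.1.* Start both samplers at $Z_0$, and let constants depend on the Lipschitz constant of $\bar v$. Then $|Z_t|+|\dot Z_t|\le C(1+|Z_0|)$. Homogeneity gives $|v-\bar v|(x,t)\le\delta(1+|x|)$ for $t\le1$. With step sizes $\Delta_j$, the distance $e_j$ between the samplers satisfies
$$e_{j+1}\le(1+C\Delta_j)e_j+C\Delta_j(\delta+\Delta_j)(1+|Z_0|).$$
Iterate and take the $L^2$ norm. □

## E END-TO-END LOWER BOUNDS FOR BOUNDED TARGETS

**Lemma E.1** (Speed limit). *Under Assumption 2.1, for every $y$,*
$$\mathbb E_y|X_0|\le\sqrt{d+3},\qquad\mathbb E_y\sigma\le C(1+|y|/\sqrt d).$$

*Proof.* Condition also on $X_1=a$, and put $\rho=|y-a|\le|y|+\sqrt d$. The density of $\sigma$ is proportional to $(1+\sigma)^{-4}\sigma^{-d}e^{-\rho^2/(2\sigma^2)}$ on $[\sigma_T,\infty)$. If $\rho=0$, then $X_0=0$. Otherwise $|X_0|=\rho/\sigma$ has density proportional to
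$$r^{d+2}e^{-r^2/2}\cdot(1+r/\rho)^{-4}\,\mathbf 1\{r\le\rho/\sigma_T\}.\tag{5}$$
This is the law of $\chi_{d+3}$ with a nonincreasing weight, so (B1) gives the first bound.

By (B1), the conditional law of $\sigma$ increases stochastically with $\rho$. It thus suffices to treat $\rho\ge\rho_0=2\sqrt{d+3}$. The weight in (5) is at most one. Since $\sigma_T\le1$, it is at least $1/16$ on $[0,\rho_0]$, and this interval has $\chi_{d+3}$-probability at least $3/4$. By (B2), the conditional mean of $\sigma=\rho/|X_0|$ is at most $22\rho/\sqrt{d+1}$. □

*Proof of Theorem 5.2.* Integrating (2) gives
$$e^TZ_T=Z_0+\int_0^Tte^t\,\mathbb E_{Z_t/t}\big[(2+\sigma)X_1-X_0\big]\,dt,\tag{6}$$
and $\int_0^Tte^t\,dt=1-(1-T)e^T\le1$.

**(a)** Lemma E.1 gives $|\bar v(x,t)|\le C_0(|x|+\sqrt d)$ for $t\le1$. Hence
$$e^{-C_0}\le\frac{|Z_t|+\sqrt d}{|Z_0|+\sqrt d}\le e^{C_0}.$$
If $|Z_0|\ge3e^{C_0}\sqrt d$, then $|Z_T|\ge2\sqrt d$, so $\operatorname{dist}(Z_T,S)\ge1$.

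Otherwise, Lemma E.1 gives $t\,\mathbb E_{Z_t/t}[2+\sigma]\le C_1$ along the whole trajectory. Put $\theta=Z_0/|Z_0|$ and $b=\sup_{a\in S}|\langle\theta,a\rangle|$. By (6),
$$e^T\langle\theta,Z_T\rangle\ge|Z_0|-\sqrt{d+3}-2C_1b .$$
Also, $\operatorname{dist}(Z_T,S)\ge\langle\theta,Z_T\rangle-b$. In both cases, therefore, the distance is at least one whenever
$$|Z_0|\ge\sqrt{d+3}+2C_1b+e(1+b).$$
By Markov's inequality, $b^2\le2k(S)$ with probability at least $1/2$. Since $|Z_0|$ is independent of $\theta$, (B3) proves the claim.

**(b)** Apply to (6) the projection $P$ onto the orthogonal complement of the subspace. The term containing $X_1$ vanishes, so
$$\operatorname{dist}(Z_T,S)\ge|PZ_T|\ge e^{-1}\big(|PZ_0|-\sqrt{d+3}\big)_+ .$$
Take the $L^2$ norm. The limit follows from (B2).

**(c)** Here $Z_t$ moves radially, and $r=|Z_t|$ satisfies $\dot r=-r-t\,\mathbb E_{Z_t/t}|X_0|\le0$. Up to a constant, the density (5) is that of $\chi_{d-1}$, multiplied by the increasing weight $r\mapsto(r/(r+\rho))^4$ and truncated at $\rho/\sigma_T$.

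While $|Z_t|\ge2\sqrt d\,\sigma_T$, the truncation point is at least $2\sqrt d$. By (B1) and (B2),
$$\mathbb E_{Z_t/t}|X_0|\ge\mathbb E\big[\chi_{d-1}\mid\chi_{d-1}\le2\sqrt d\big]=\sqrt d-o(1).$$
If $|Z_t|$ ever falls below $2\sqrt d\,\sigma_T=o(1)$, it stays below. In either case, $|Z_T|\le e^{-T}(|Z_0|-\sqrt d)_++o(1)$, uniformly in $Z_0$. The $L^2$ norm of this bound tends to $1/(2e)$. Part (b) with $k=0$ gives the matching lower bound. □

## F GAUSSIAN TARGETS

Throughout, $s$ is fixed or equals $\log d$, the dimension is large, and $(1-T)\sqrt d\to0$. Put
$$\kappa=s^2,\qquad\epsilon=d^{-1/4}\log d .$$
The symbol $C_s$ denotes a quantity at most $C(s+1/s)^C$.

### F.1 The Learned Field

We have $\mathbb E[U\mid Y,\sigma]=\frac{\kappa-\sigma}{\kappa+\sigma^2}Y$. Introduce
$$\lambda=\log(1+\sigma^2/\kappa),\qquad\ell=\log\frac{|x|^2}{d\kappa t^2}.$$
By (4), $\bar v(x,t)=H(\ell)\,x$, where $H(\ell)$ is the posterior mean of
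$$F(\lambda)=\frac{(\kappa-\sigma)(1+\sigma)}{\kappa+\sigma^2}=-1+2e^{-\lambda}+(s-1/s)\sqrt{e^{-\lambda}-e^{-2\lambda}} .$$
The posterior density of $\lambda$ is proportional to $q(\lambda)\nu(\lambda-\ell)$ on $\lambda\ge\log(1+\sigma_T^2/\kappa)$. Here $\nu$ is as in (B4), and $q(\lambda)=e^\lambda\sigma^{-1}(1+\sigma)^{-4}$.

With $m=\min\{\lambda,1\}$, the explicit formulas give
$$|F|+m^{1/2}|F'|+m^{3/2}|F''|\le C_s,\qquad|(\log q)'|\le6/m.\tag{7}$$
For $\lambda,\ell>0$, they also give
$$q(\lambda)/q(\ell)\le C_s(1+\lambda^{-1/2})\,e^{3|\lambda-\ell|}.\tag{8}$$

**Lemma F.1.** *Let $\eta(\ell)=H(\ell)-F(\ell_+)$.*

1. *If $\ell\ge\epsilon^2$, then $|\eta(\ell)|\le C_s(1+\ell^{-3/2})/d$.*
2. *If $\ell\le\epsilon^2$, then $|\eta(\ell)|\le C_s(|s-1/s|\,\epsilon+\epsilon^2)$.*
3. *If $s<1$ is fixed, then $H'\le1$ on $(-\infty,1/4]$.*

*Proof.* (1) Put $b=\min\{\ell,1\}/2$ and $\zeta=\lambda-\ell$. The window $|\zeta|\le b$ lies inside the support of the posterior. Normalize the prior by dividing by $q(\ell)$.

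Since $db^2\ge(\log d)^4/4$, (B4) and (8) show that the region $|\zeta|>b$ has mass at most $C_se^{-c\log^4d}$. Inside the window, (7) shows that $q(\ell+\zeta)/q(\ell)$ lies between positive absolute constants. Thus the normalizing integral is at least $c$, and
$$\Pr(|\lambda-\ell|>b\mid\ell)\le C_se^{-c\log^4d}.\tag{9}$$
Also by (7), inside the window,
$$\frac{q(\ell+\zeta)}{q(\ell)}\big(F(\ell+\zeta)-F(\ell)\big)=F'(\ell)\zeta+O(C_sb^{-3/2}\zeta^2).$$
By (B4), the integrals of $\zeta$ and $\zeta^2$ against $\nu$ over the window are $O(1/d)$. This proves (1).

(2) Since $\nu$ is log-concave, (B1) shows that the posterior increases stochastically with $\ell$. By (9) at $\ell=\epsilon^2$, the event $\lambda>2\epsilon^2$ has posterior probability at most $C_se^{-c\log^4d}$ for all $\ell\le\epsilon^2$. Now use $|F(\lambda)-1|\le2\lambda+|s-1/s|\sqrt\lambda$.

(3) Differentiating the posterior gives
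$$H'(\ell)=\operatorname{Cov}\big(F(\lambda),-\tfrac d2e^{\ell-\lambda}\big).$$
For $s<1$, the function $F$ decreases on $[0,\log2]$. Replacing $F(\lambda)$ by $F(\min\{\lambda,\log2\})$ therefore makes the covariance nonpositive, by (B1). For $\ell\le1/4$, this replacement changes it by at most $C_sd\,\Pr(\lambda>\log2\mid\ell)$. That tends to zero uniformly, by (9) at $\ell=1/4$ and monotonicity. □

**Lemma F.2.** *We have $\mathcal E\le C_sd^{1/4}$.*

*Proof.* Compare $\bar v$ with the field $F(\ell_+)x$, which lies in $\mathcal H$. Let $\lambda_t$ be the value of $\lambda$ at $\sigma=(1-t)/t$. Then $v^*(x,t)=F(\lambda_t)x$, and $\min\{\lambda_t,1\}\ge(1-t)^2/C_s$.

At $x=X_t$, we have $\ell=\lambda_t-\zeta$ and $|X_t|^2\le C_sd\,e^{-\zeta}$, with $\zeta\sim\nu$. Integrating the bound on $F'$ in (7), and using boundedness of $F$, gives
$$|F(\ell_+)-F(\lambda_t)|^2\le C_s\min\{|\zeta|,\ \zeta^2/(1-t)^2\}.$$
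By (B4), $\mathcal E\le C_s\int_0^1\min\{\sqrt d,(1-t)^{-2}\}\,dt\le C_sd^{1/4}$. □

### F.2 A Conserved Quantity

Along a trajectory, write
$$\tau=1-t,\qquad R=|Z_t|^2/d,\qquad u=R-\kappa t^2,\qquad\xi_d=\sqrt2\,(|Z_0|-\sqrt d).$$
Then $\dot R=2H(\ell)R$, with $\ell=\log(1+u/(\kappa t^2))$.

When $u>0$, put $\omega=\sqrt u$. The definition of $F$ gives $RF(\ell)=(\kappa t-\omega)(t+\omega)$. Hence
$$\dot\omega=(\kappa-1)t-\omega-\frac{\kappa t\tau}{\omega}+\frac{R\eta}{\omega}.\tag{10}$$
Since $t\le1$, Lemma F.1(1) gives
$$|\eta|\le C_s(1+\omega^{-3})/d\qquad\text{whenever }\omega\ge\sqrt{2\kappa}\,\epsilon.\tag{11}$$

Equation (10) factors in two ways. For $\Lambda=\omega-\tau$ and $M=\omega+\kappa\tau$,
$$\dot\Lambda=\Big(\frac{\kappa t}\omega-1\Big)\Lambda+\frac{R\eta}\omega,\qquad\dot M=-\Big(\frac t\omega+1\Big)M+\frac{R\eta}\omega.\tag{12}$$
The terms in $t/\omega$ cancel in the derivative of $\Lambda M^\kappa$. We therefore define
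$$I(u,\tau)=\begin{cases}(\sqrt u-\tau)(\sqrt u+\kappa\tau)^\kappa,&u\ge0,\\[2pt]-\kappa^\kappa(\tau^2-u/\kappa)^{(1+\kappa)/2},&u<0,\end{cases}\qquad J(t)=e^{(1+\kappa)t}I(u,\tau).$$

The function $I$ is continuous and strictly increasing in $u$. It is $C^1$ for $\tau>0$, because at $u=0$ both formulas give $\partial_uI=\frac{1+\kappa}2(\kappa\tau)^{\kappa-1}$ and $\partial_\tau I=-(1+\kappa)(\kappa\tau)^\kappa$. It also scales as $I(b^2u,b\tau)=b^{1+\kappa}I(u,\tau)$.

Using $M+\kappa\Lambda=(1+\kappa)\omega$ in (12), we obtain
$$\dot J=(1+\kappa)\,e^{(1+\kappa)t}M^{\kappa-1}R\,\eta\qquad(u\ge0).\tag{13}$$
For $u<0$ we have $H=1+\eta$. The quantity $V=\tau^2-u/\kappa$ then satisfies
$$\dot V=-2\tau^2-2u/\kappa-2R\eta/\kappa,\qquad\text{so}\qquad|\dot V|\le2V+2R|\eta|/\kappa.\tag{14}$$

### F.3 Proof of Theorem 5.3

Constants in this subsection depend on the fixed $s$. Lemma F.2 gives the bound on $\mathcal E$. Since $H$ is bounded, $|Z_t|\le C|Z_0|$. On the event $|\xi_d|\le\log d$, we thus have $R\le C$ and
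$$\sqrt d\,J(0)=(1+\kappa)^\kappa\,\xi_d/\sqrt2+o(1).\tag{15}$$

**Part (b).** Put $\tau_*=d^{-1/(2+2\kappa)}$ and $\rho=\tau_*\log d$. Then $\tau_*^{1+\kappa}=d^{-1/2}$ and $\rho\ge\epsilon$. We claim that, uniformly on $|\xi_d|\le\log d$,
$$J(T)=J(0)+o(d^{-1/2}).\tag{16}$$
Stop the trajectory if $|J-J(0)|$ reaches $d^{-1/2}$. Until then, $|I|\le C\rho^{1+\kappa}$. We divide the times into two sets.

*Times with $u>0$ and $\omega\ge\max\{\tau/2,\sqrt{2\kappa}\,\epsilon\}$.* By (11) and (13), $|\dot J|\le C/(d\max\{\tau,\epsilon\}^3)$. These times contribute at most $C/(d\epsilon^2)=o(d^{-1/2})$.

*All other times.* Here $\tau+\sqrt{|u|}\le C\rho$, as the following cases show.

- If $\tau/2\le\omega<\sqrt{2\kappa}\,\epsilon$, this follows from $\epsilon\le\rho$.
- If $0\le\omega<\tau/2$, it follows from $|I|\ge c\tau^{1+\kappa}$.
- If $u<0$, it follows from $|I|=\kappa^\kappa V^{(1+\kappa)/2}$.

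In particular, these times have total length at most $C\rho$. Let $\bar\eta=\sup|\eta|$. By (13) and (14), they contribute at most $C(\rho^\kappa\bar\eta+\rho^{2+\kappa})$.

If $\kappa>1$, Lemma F.1 gives $\bar\eta\le C\epsilon$, and $\epsilon/\rho$ is a negative power of $d$. If $\kappa=1$, it gives $\bar\eta\le Cd^{-1/4}/\log^3d$. In both cases the contribution is $o(d^{-1/2})$. So the trajectory is never stopped, and (16) holds.

By (15), (16) and the scaling of $I$,
$$I\Big(\frac{u(T)}{\tau_*^2},\frac{1-T}{\tau_*}\Big)=c_s\xi_d+o(1).$$
The second argument tends to zero, and
$$I(u,0)=u_+^{(1+\kappa)/2}-\kappa^{(\kappa-1)/2}u_-^{(1+\kappa)/2}.$$
Continuity and strict monotonicity allow us to invert. Since $2/(1+\kappa)=1-2\alpha$, we get $u(T)/\tau_*^2\Rightarrow2s\,\Xi_s$.

The definition of $I$ also gives $|u|\le C(\tau^2+|I(u,\tau)|^{2/(1+\kappa)})$. Hence $|u(T)|/\tau_*^2\le C(1+|\xi_d|)$ on $|\xi_d|\le\log d$. On that event,
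$$|Z_T|=\sqrt{d\,(\kappa T^2+u(T))}=s\sqrt d+(1+o(1))\,\frac{d^\alpha}{2s}\,\frac{u(T)}{\tau_*^2}+o(1).$$
This proves the limit law.

Second moments converge as well. Indeed, $\xi_d$ is uniformly sub-Gaussian, and the event $|\xi_d|>\log d$ contributes $o(1)$ because $|Z_T|\le C|Z_0|$. Both $\bar\pi_T$ and $\pi_1$ are rotation invariant, so their $W_2$ distance equals that of their radial laws. By (B2), this is $\big\||Z_T|-s\sqrt d\big\|_{L^2}+O(1)$. For $s>1$, the stated asymptotics follow.

**Part (a).** Fix $B\ge1$ and suppose $|\xi_d|\le B$. As long as $\tau\ge4\epsilon$ and $\tau/2\le\omega\le2\tau$, (11) and (13) give $|\dot J|\le C\tau^{\kappa-4}/d$. Integrating and using (15),
$$|u-\tau^2|\le C\tau^{1-\kappa}|J|\le C\Big(\frac{B\tau^{1-\kappa}}{\sqrt d}+\frac1{d\tau^2}\Big).$$
This is $o(\tau^2)$ uniformly for $\tau\ge4\epsilon$, so the condition on $\omega$ persists. At $\tau=4\epsilon$, the bound is $o(d^{-1/2})$. At that time, all these trajectories have $\ell=o(1)$, and their values of $\ell$ differ by $o(d^{-1/2})$.

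Afterwards, $\dot\ell=2(H(\ell)-1/t)$ is bounded, so $\ell\le1/4$ until time $T$. By Lemma F.1(3), differences in $\ell$ grow by a factor of at most $e^{8\epsilon}$. Since $|Z_T|=sT\sqrt d\,e^{\ell(T)/2}$, the final radii differ by $o(1)$. Let $r_d$ be the final radius when $\xi_d=0$. As $B$ is arbitrary, $|Z_T|-r_d\to0$ in probability.

The centered target radius $|X_1|-s\sqrt d$ converges to $\mathcal N(0,s^2/2)$. Pass to a subsequence on which $r_d-s\sqrt d$ converges in $[-\infty,\infty]$. Fatou's lemma, applied to any couplings, gives $\liminf W_2^2\ge s^2/2$.

**Part (c).** For $s<1$, the law $\bar\pi_T$ concentrates on a shell of width $o(1)$, and such a shell has $\pi_1$-mass $o(1)$. For $s>1$, the shell $\{||x|-s\sqrt d|\le d^{\alpha/2}\}$ has $\pi_1$-mass tending to one. Its $\bar\pi_T$-mass tends to zero, because $\Xi_s$ has no atom at zero. □

### F.4 Proof of Theorem 5.4

Now $\kappa=\log^2d$, so $C_s$ is polylogarithmic in $d$. Lemma F.2 gives the bound on $\mathcal E$, and Lemma F.1 gives $\sup|\eta|\le1$. Put $t_1=3/\sqrt{\log d}$, so that $\kappa t_1^2=9\log d$. By (11),
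$$|R\eta/\omega|\le d^{-3/4}\qquad\text{in the strip }d^{-1/20}\le\omega\le3\kappa.\tag{17}$$
It suffices to treat $1/B\le|\xi_d|\le B$ for arbitrary fixed $B$. Recall that $\Lambda(0)=\xi_d/\sqrt{2d}$.

**Case $\xi_d>0$.** While the trajectory is in the strip, (12) gives
$$\frac d{dt}(e^t\Lambda)=\kappa te^t\,\frac\Lambda{\Lambda+\tau}+O(d^{-3/4}).\tag{18}$$
Hence $d^{-2/3}\le\Lambda\le2\kappa$. In particular, the trajectory remains in the strip up to time $t_1$.

As long as $\Lambda\le1$, we have $\omega\le2$ and $\dot\Lambda\ge(\kappa t/2-2)\Lambda$. Thus $\Lambda$ reaches one before time $t_1$. By (18), it stays above $1/3$ afterwards, so the trajectory never leaves the strip.

For $t\ge t_1$, the fraction in (18) is at least $1/4$. Therefore $\Lambda(t)\to\infty$ for each fixed $t\in(0,1)$, and the fraction tends to one. Dominated convergence in (18) gives
$$\Lambda(T)/\kappa\to e^{-1}\int_0^1te^t\,dt=e^{-1}.$$
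Since $R=\omega^2+\kappa t^2$, we conclude that $|Z_T|=(e^{-1}+o(1))\,\kappa\sqrt d$.

**Case $\xi_d<0$.** While $\omega\ge d^{-1/20}$ and $\Lambda\le-d^{-2/3}$, we have $\omega\le1$. Then (12) and (17) give $\frac d{dt}|\Lambda|\ge(\kappa t-2)|\Lambda|$, which preserves the condition on $\Lambda$. Since $|\Lambda|\le1$, the variable $\omega$ must reach $d^{-1/20}$ at some time $t_2\le t_1$. At that time, $R\le9\log d+1$.

At $\omega=d^{-1/20}$ and $t\le1/2$, (10) and (17) give $\dot\omega<0$. Hence $u\le d^{-1/10}$ on $[t_2,1/2]$.

Whenever $u\le d^{-1/10}$, we have $RF(\ell_+)\le R+1$, and so $\dot R\le4R+2$. Thus $R\le C\log d$ for as long as this condition persists. For $t\ge1/2$, that bound itself implies $u=R-\kappa t^2<0$. The condition therefore persists until $T$, and $|Z_T|\le C\sqrt{d\log d}=C\sqrt{s\,d}$.

By (B2), each sign of $\xi_d$ has probability tending to $1/2$. Finally, $W_2(\delta_0,\pi_1)=s\sqrt d$, whereas
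$$W_2(\bar\pi_T,\pi_1)\ge\|Z_T\|_{L^2}-s\sqrt d\ge\Big(\frac1{e\sqrt2}-o(1)\Big)s^2\sqrt d .\qquad\square$$
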